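# Exact Forgetting and Generalization of Continual Learning with Arbitrary Task Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning (CL) trains one model on a sequence of tasks. For overparameterized linear regression, Lin, Ju, Liang and Shroff computed the expected forgetting and generalization error exactly, assuming Gaussian features with identity covariance. We remove the assumption on the covariance and keep the formulas exact. Each task may have its own covariance, sample size, noise level and ridge penalty, and the covariances may be singular and need not commute. We then prove that the formulas describe individual training runs: under a condition on the spectral tails, we bound the variance of both quantities with a constant independent of the number of tasks, the dimension and the condition numbers. Finally, we show that two conclusions of the isotropic theory, on task similarity and task ordering, fail for every positive definite covariance that is not a multiple of the identity.

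## 1 Introduction

In continual learning (CL), tasks arrive one at a time and the learner updates a single model using the current data. The central difficulty is *catastrophic forgetting* [2]: fitting a new task can damage performance on the old ones.

Lin, Ju, Liang and Shroff [1, Theorem 4.1] quantified this effect for overparameterized linear models. Their formulas for the expected forgetting and generalization error are exact at finite sample size, but they require all tasks to have the same isotropic inputs. Later formulas allow commuting covariances, in a high-dimensional limit with a fixed number of tasks [6, 7]. Approximating each training step does not by itself settle the general problem, because the errors can accumulate along the sequence. The same concern applies to the random fluctuations of a training run.

This paper makes three contributions.

First, we give exact formulas for the expected forgetting and generalization error under arbitrary Gaussian task covariances (Theorem 4.1). The coefficients are explicit integrals in at most two variables, whatever the dimension and sample size. The main theorem of [1] is a special case.

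Second, we show that fluctuations do not accumulate with the number of tasks (Theorem 4.2). No uniform contraction rate is assumed, so the model may retain some directions for arbitrarily long. For comparable tasks with $n$ samples each, the formulas predict the realized errors to order $n^{-1/2}$ times the scale of the losses. This order is optimal at every horizon (Corollary 4.3).

Third, we test the conclusions of [1] outside the isotropic model. Under any anisotropic positive definite covariance and with enough tasks, making two tasks more similar can increase the generalization error. The order of two equally frequent task categories also affects that error.

## 2 Related Work

**Theoretical studies in CL.** Evron et al. [3] bound worst-case forgetting on the training data, and Ding et al. [4] give upper and lower bounds for SGD with general covariances. Besides [1], the closest studies are the following.

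- Karpel et al. [5] add a ridge penalty, for isotropic features and arbitrary ground truths.
- Zhao, Su and Yang [6] treat commuting covariances with spectra bounded above and below, a common ground truth and positive penalties.
- Karpel and Soudry [7] treat diagonal covariances and diagonal penalties with a common ground truth.

These three works let the dimension and sample size diverge with the number of tasks fixed. Our formulas have no error term, allow noncommuting covariances together with different ground truths, and come with a variance bound valid at every horizon. On the other hand, [5–7] allow non-Gaussian independent entries, which we do not.

**Studies of a single overparameterized task.** Approximate risk formulas for general covariance appear in [8, 9], and for two-stage transfer in [10]. Expected Gaussian projections are estimated in [11]. Cook and Forzani [12] compute moments of the pseudoinverse of a standard singular Wishart matrix.

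**Techniques.** Recher, Kieburg, Guhr and Zirnbauer [13] expressed the eigenvalue density of a real correlated Wishart matrix as a twofold integral, starting from a Gaussian representation of a ratio of determinants. Our coefficients come from an elementary version of that device.

The variance proof uses the head–tail split of [14], a block linearization as in [15], and a standard saddle-point energy estimate. It also uses the telescoping of squared norms familiar from alternating projections (see [3]). Its overall scheme resembles the semigroup proof of local Poincaré inequalities [16]. The step specific to CL is to bound the variance contributed by each task by the decrease that the same task causes in a back-propagated gradient and Hessian.

## 3 Continual Learning in Linear Models

**Ground truth and data.** Task $t\in\{1,\dots,T\}$, where $T\ge2$, has a deterministic ground truth $w_t^*\in\mathbb R^p$ and data
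$$y_t=X_t^\top w_t^*+z_t,\qquad X_t\in\mathbb R^{p\times n_t}.$$
It is trained with a penalty $\gamma_t\ge0$.

**Assumption 3.1.** The columns of $X_t$ are $\mathcal N(0,\Sigma_t)$ and $z_t\sim\mathcal N(0,\sigma_t^2I)$. All columns and noise vectors are independent. For each $t$, either $\gamma_t>0$ or $\operatorname{rank}\Sigma_t\ge n_t+2$.

**Learning procedure.** Starting from $w_0=0$, the model $w_t$ minimizes $\|X_t^\top w-y_t\|^2+\gamma_t\|w-w_{t-1}\|^2$. For $\gamma_t=0$ it is the interpolator closest to $w_{t-1}$, as in [1]. Put
$$\Gamma_t=\gamma_tI+X_t^\top X_t,\qquad Q_t=I-X_t\Gamma_t^{-1}X_t^\top .$$
Then $0\preceq Q_t\preceq I$, and in both cases
$$w_t-w_t^*=Q_t(w_{t-1}-w_t^*)+X_t\Gamma_t^{-1}z_t.\tag{1}$$

**Performance evaluation.** The mean squared error on noise-free test data of task $i$ is $\mathcal L_i(w)=(w-w_i^*)^\top\Sigma_i(w-w_i^*)$. Following [1], forgetting and overall generalization error are
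$$F_T=\frac1{T-1}\sum_{i=1}^{T-1}\big(\mathcal L_i(w_T)-\mathcal L_i(w_i)\big),\qquad G_T=\frac1T\sum_{i=1}^T\mathcal L_i(w_T).$$

The next assumption is used only for the variance bounds. Let $\lambda_{t,1}\ge\dots\ge\lambda_{t,p}$ be the eigenvalues of $\Sigma_t$.

**Assumption 3.2.** There are $\varepsilon\in(0,1/2]$ and $K\ge1$ such that, for every $t$, we have $n_t\ge300/\varepsilon$ and
$$\tau_t:=\gamma_t+\sum_{j>(1-\varepsilon)n_t}\lambda_{t,j}\ \le\ K\Big(\gamma_t+\sum_{j>(1+\varepsilon)n_t}\lambda_{t,j}\Big).$$

When $p\ge(1+2\varepsilon)n_t$, the tail condition holds for isotropic spectra, and for power laws with $K$ depending on $\varepsilon$ and the exponent. It puts no restriction on the eigenvectors and no upper bound on the leading $(1-\varepsilon)n_t$ eigenvalues.

## 4 Main Results and Interpretations

We first define the coefficients of one task, omitting the index $t$. Let $\ell_j(a)=\lambda_j/(1+a\lambda_j)$. For $n\ge2$, define a measure on $(0,\infty)^2$ by
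$$d\omega=\frac{|a-b|\,(ab)^{(n-3)/2}\,e^{-\gamma(a+b)/2}}{8\prod_{j}\sqrt{(1+a\lambda_j)(1+b\lambda_j)}}\,da\,db .$$
For $J\subseteq\{1,\dots,p\}$, let $D_J$ and $D'_J$ be the coefficients of the monomials $s_1s_2s_3^{n-2}$ and $s_2s_3^{n-2}$, respectively, in
$$e^{\gamma(s_1+s_2+s_3)}\prod_{j\notin J}\big(1+s_1\ell_j(a)+s_2\ell_j(b)+s_3\lambda_j\big).$$
For $n=1$, use instead $d\omega=\frac12e^{-\gamma a/2}\prod_j(1+a\lambda_j)^{-1/2}da$ on $(0,\infty)$, with $D_J=\gamma+\sum_{j\notin J}\ell_j(a)$ and $D_J'=\frac12$.

For $j\ne l$, set
$$\begin{aligned}
q_j&=\int D_{\{j\}}\,d\omega, &\qquad \nu_j&=\int a\,\ell_j(a)D'_{\{j\}}\,d\omega,\\
\beta_{jl}&=\int a\,\ell_j(a)\ell_l(a)D'_{\{j,l\}}\,d\omega, & \rho_{jl}&=2\beta_{jl}+\int D_{\{j,l\}}\,d\omega,
\end{aligned}\tag{2}$$
and let $\beta_{jj}=q_j-\gamma\nu_j-\sum_{l\ne j}\beta_{jl}$. In an eigenbasis of $\Sigma$, define two matrices and a linear map on symmetric matrices:
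$$R=\operatorname{diag}(q_j),\qquad N=\operatorname{diag}(\nu_j),\qquad
\mathcal T(A)_{jl}=\begin{cases}\rho_{jl}A_{jl},&j\ne l,\\ \sum_k\beta_{jk}A_{kk},&j=l.\end{cases}$$

Each task has its own $R_t,N_t,\mathcal T_t$, formed in its own eigenbasis. With empty products equal to the identity and $\mu_0=0$, put
$$\mu_t=\sum_{k=1}^tR_t\cdots R_{k+1}(I-R_k)w_k^*,\qquad \delta_t=\mu_{t-1}-w_t^*,$$
$$C_t^{\rm s}=\sum_{k=1}^t\mathcal T_t\cdots\mathcal T_{k+1}\big(\mathcal T_k(\delta_k\delta_k^\top)-R_k\delta_k\delta_k^\top R_k\big),\qquad
C_t^{\rm n}=\sum_{k=1}^t\sigma_k^2\,\mathcal T_t\cdots\mathcal T_{k+1}(N_k).$$

**Theorem 4.1.** *Under Assumption 3.1, $w_t$ has mean $\mu_t$ and covariance $C_t=C_t^{\rm s}+C_t^{\rm n}$. Consequently,*
$$\mathbb E[F_T]=\frac1{T-1}\sum_{i=1}^{T-1}\Big[\underbrace{\mathcal L_i(\mu_T)-\mathcal L_i(\mu_i)}_{\text{Term F1}}+\underbrace{\operatorname{tr}\Sigma_i(C_T^{\rm s}-C_i^{\rm s})}_{\text{Term F2}}+\underbrace{\operatorname{tr}\Sigma_i(C_T^{\rm n}-C_i^{\rm n})}_{\text{Term F3}}\Big],$$
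$$\mathbb E[G_T]=\frac1T\sum_{i=1}^T\Big[\underbrace{\mathcal L_i(\mu_T)}_{\text{Term G1}}+\underbrace{\operatorname{tr}\Sigma_iC_T^{\rm s}}_{\text{Term G2}}+\underbrace{\operatorname{tr}\Sigma_iC_T^{\rm n}}_{\text{Term G3}}\Big].$$

The proof is in Appendix B.2. The three terms come from the mean trajectory, the sampling of features, and the label noise.

To recover [1], take $\Sigma_t=I$, $\gamma_t=0$, $n_t=n$, $\sigma_t=\sigma$ and $r=1-n/p$. Assumption 3.1 becomes their condition $p\ge n+2$. Lemma A.1 gives $R=rI$, $\operatorname{tr}\mathcal T(A)=r\operatorname{tr}A$ and $\operatorname{tr}N=n/(p-n-1)$. Our formulas then reduce to
$$\mathbb E\mathcal L_i(w_t)=r\,\mathbb E\mathcal L_i(w_{t-1})+(1-r)\|w_t^*-w_i^*\|^2+\frac{n\sigma^2}{p-n-1},$$
whose solution is their Theorem 4.1.

Our second result passes from expectations to individual runs. Define the deterministic quantities
$$S_t=\Big(I+\frac{n_t}{\tau_t}\Sigma_t\Big)^{-1/2},\qquad \theta_t=\max_{k\le t}\frac{\sigma_k^2+\mathcal L_k(\mu_k)}{\tau_k}.$$

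**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, there is a constant $c$ depending only on $(\varepsilon,K)$ with the following property. For every $t$ and every $f(w)=w^\top Aw+2v^\top w$ with $A$ symmetric,*
$$\operatorname{Var}f(w_t)\le c\Big(\theta_t\|S_t(A\mu_t+v)\|^2+\theta_t^2\|S_tAS_t\|_F^2\Big).\tag{3}$$
*In particular, with $V_{i,t}=\theta_t\|S_t\Sigma_i(\mu_t-w_i^*)\|^2+\theta_t^2\|S_t\Sigma_iS_t\|_F^2$,*
$$\operatorname{Var}F_T\le\frac{2c}{T-1}\sum_{i=1}^{T-1}(V_{i,T}+V_{i,i}),\qquad \operatorname{Var}G_T\le\frac cT\sum_{i=1}^TV_{i,T}.$$

Up to a constant, every quadratic loss therefore fluctuates no more than it would under $\mathcal N(\mu_t,\theta_tS_t^2)$. The earlier tasks enter $\theta_t$ through a maximum, with no factor of $t$. The proof is in Appendix B.6.

**Corollary 4.3.** *Suppose in addition that $n_t=n$, $\tau_i\le K\tau_t$ and $\Sigma_i\preceq K(\Sigma_t+\frac{\tau_t}nI)$ for all $i,t$. Let $\eta=\max_{i\le t\le T}(\sigma_t^2+\mathcal L_i(\mu_t))$. Then, for every $T\ge2$,*
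$$\operatorname{Var}F_T+\operatorname{Var}G_T\le c(\varepsilon,K)\,\frac{\eta^2}{n}.$$
*For $\Sigma_t=I$, $p=2n$, $\gamma_t=0$, $w_t^*=0$ and $\sigma_t=1$, both variances are at least $\eta^2/(2n)$ for every $T\ge2$.*

The extra conditions hold when the tasks share a covariance and penalty. They also hold for arbitrarily rotated covariances of bounded norm with $\tau_t\asymp n$, including singular ones with different ranges. The scale $\eta$ is at most the largest noise variance plus the largest expected loss. In the setting of [1], it is at most $\sigma^2+4\max_i\|w_i^*\|^2$.

We now revisit the three factors studied in [1]. In the rest of this section, all tasks share a covariance $\Sigma\succ0$ and a sample size $n\le p-2$, and $\gamma_t=0$. Let $u$ be a unit eigenvector for the largest eigenvalue $\lambda_1$.

### 4.1 The impact of overparameterization

**More parameters need not remove forgetting.** The ratio $r$ is now only the average of the directional retention rates $q_j$. Take $T=2$, $n\ge3$, no noise, $w_1^*=0$ and $w_2^*=u$. Term F2 is nonnegative, so Term F1 and Lemma A.2 give
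$$\mathbb E[F_2]\ge\lambda_1(1-q_1)^2\ge\lambda_1\Big(1+\frac{\operatorname{tr}\Sigma}{(n-2)\lambda_1}\Big)^{-2}.$$
For a fixed summable sequence of eigenvalues, this stays bounded away from zero as $p\to\infty$. In the isotropic model the expected forgetting tends to zero.

### 4.2 The impact of task similarity

**More similar tasks can generalize worse.** In [1], $\mathbb E[G_T]$ increases with each pairwise distance between ground truths when the norms and the other distances are fixed. Define
$$h=\sum_l\beta_{1l}(\lambda_1-\lambda_l).$$
By (2), $\beta_{1l}>0$ for $l\ne1$. Hence $h>0$ exactly when $\Sigma$ is not a multiple of $I$.

**Proposition 4.4.** *Let $w_1^*,\dots,w_{T-2}^*$ be orthogonal to $u$, and let $w_{T-1}^*=u$. Write $G_T^\pm$ for the generalization error when $w_T^*=\pm u$. Then*
$$\mathbb E[G_T^+]-\mathbb E[G_T^-]=4(1-q_1)\Big(h-\frac{\lambda_1(1+q_1)}T\Big).$$

All norms and all other pairwise distances agree in the two sequences, in both the Euclidean metric and the $\Sigma$-metric. Yet for anisotropic $\Sigma$ and $T>\lambda_1(1+q_1)/h$, two identical final tasks are worse than two opposite ones. Thus monotonicity in task similarity at all horizons characterizes isotropy.

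### 4.3 The impact of task ordering

**The order of two equally frequent categories matters.** For isotropic features, $\mathbb E[G_T]$ is the same for all orders of two such categories [1, Appendix C.4]. This property also characterizes isotropy.

**Proposition 4.5.** *Let $T$ be even, with half of the ground truths equal to $u$ and half equal to $-u$, and with a common noise level. As $T\to\infty$, the best and worst orders differ in $\mathbb E[G_T]$ by at least $4(1-q_1)h-o(1)$.*

## 5 Conclusions

We computed the expected forgetting and generalization error of continual linear regression exactly for arbitrary Gaussian task covariances. Under a spectral tail condition, we also bounded their fluctuations with a constant independent of the number of tasks. The formulas show that several conclusions about overparameterization, similarity and ordering depend on isotropy. Non-Gaussian features, and variance bounds at the interpolation threshold, are not covered here.

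## Appendix A. Useful Lemmas

The lemmas concern one task, in an eigenbasis of $\Sigma$. Write $X=\Sigma^{1/2}Z$. The rows of $X$, viewed as vectors in $\mathbb R^n$, are $x_j=\sqrt{\lambda_j}\,\zeta_j$ with independent standard Gaussian $\zeta_j$. Put $\Gamma_J=\gamma I+\sum_{j\notin J}x_jx_j^\top$.

Under Assumption 3.2, set $\Pi=I-S^2=(n/\tau)\Sigma S^2$. The symbol $\lesssim$ hides constants depending only on $(\varepsilon,K)$.

We use three standard Gaussian facts.

- **(a)** For a standard Gaussian $k\times m$ matrix with $2\le k\le m$ and $d=m-k+1$, the least singular value satisfies $\mathbb P(s_{\min}\le x)\le(e\sqrt m\,x/d)^d$ [17, Proposition A.3]. Hence $\|m/s_{\min}^2\|_{L^{32}}\lesssim1$ if $d\ge\max(128,\varepsilon m/2)$.
- **(b)** For deterministic $B$, the $L^k$ norms of $\|BZ\|$ and $\|BZ\|_F$ are at most $c_k(\|B\|_F+\sqrt n\|B\|)$ and $c_k\sqrt n\|B\|_F$, respectively. This follows from [17, Propositions 10.1 and 10.3].
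- **(c)** A Sobolev function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^k}\le c_k\|\nabla f\|_{L^k}$ for $k=2,4$, with $c_k$ independent of the dimension [18].

**Lemma A.1.** *Under Assumption 3.1, $\mathbb EQ=R$, $\mathbb E[X\Gamma^{-2}X^\top]=N$, and $\mathbb E[QAQ]=\mathcal T(A)$ for every symmetric $A$.*

**Lemma A.2.** *Under Assumption 3.1, for every integer $0\le k\le n-3$,*
$$1-q_j\ge\frac{(n-k-2)\lambda_j}{(n-k-2)\lambda_j+\gamma+\sum_{l>k}\lambda_l}.$$
*If Assumption 3.2 also holds, then $\Pi_{jj}\lesssim1-q_j$ and $S_{jj}^2\lesssim q_j$.*

The remaining lemmas use both assumptions. Let $Y=SX/\sqrt\tau=\Pi^{1/2}Z/\sqrt n$, and write
$$L=\begin{pmatrix}S^2&Y\\Y^\top&-(\gamma/\tau)I\end{pmatrix},\qquad L^{-1}=\begin{pmatrix}\hat Q&\hat U\\\hat U^\top&\hat W\end{pmatrix}.$$
Block inversion gives
$$Q=S\hat QS,\qquad X\Gamma^{-1}=S\hat U/\sqrt\tau.\tag{4}$$
Put $M=\max(1,\|L^{-1}\|)$ and $\chi(B)=\|B\hat Q\Pi^{1/2}\|_F+\|B\hat U\|_F$. Note that $\chi(B)\le2M\|B\|_F$ for every $B$, random or not.

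**Lemma A.3.** *We have $\|M\|_{L^{16}}\lesssim1$. For deterministic $B$, we have $\|\chi(B)\|_{L^8}\lesssim\|B\Pi^{1/2}\|_F$.*

**Lemma A.4.** *For deterministic $\delta$, put*
$$\xi=(Q-R)\delta+X\Gamma^{-1}z,\qquad \vartheta=(\sigma^2+\delta^\top R\Sigma R\delta)/\tau .$$
*For deterministic $B$ and deterministic symmetric $H,C$,*
$$\big(\mathbb E\|B\xi\|^4\big)^{1/2}\lesssim\vartheta\,\|BS\Pi^{1/2}\|_F^2,\tag{5}$$
$$\operatorname{Var}(\xi^\top H\xi)+\operatorname{Var}\operatorname{tr}(HQCQ)\lesssim(\vartheta^2+\|C\|^2)\,\|SHS\Pi^{1/2}\|_F^2.\tag{6}$$

## Appendix B. Proofs

### B.1 Proof of Lemma A.1

First, $\mathbb E\|\Gamma^{-1}\|<\infty$. This is clear if $\gamma>0$. Otherwise $\Gamma$ dominates a positive multiple of a standard Wishart matrix with $n+2$ degrees of freedom.

*Reduction to scalar moments.* Changing the sign of a row of $X$ preserves its law. So $\mathbb EQ$ and $\mathbb E[X\Gamma^{-2}X^\top]$ are diagonal, and for $j\ne l$,
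$$\mathbb E[QAQ]_{jj}=\sum_kA_{kk}\,\mathbb EQ_{jk}^2,\qquad \mathbb E[QAQ]_{jl}=A_{jl}\,\mathbb E[Q_{jj}Q_{ll}+Q_{jl}^2].$$
The identity $Q^2=Q-\gamma X\Gamma^{-2}X^\top$ expresses $\mathbb EQ_{jj}^2$ through the other moments, as in the definition of $\beta_{jj}$. Also $Q_{jj}Q_{ll}+Q_{jl}^2=\det Q_{JJ}+2Q_{jl}^2$ for $J=\{j,l\}$.

It remains to average the following three quantities:
$$\det Q_{JJ}=\frac{\det\Gamma_J}{\det\Gamma},\qquad
x_j^\top\Gamma^{-2}x_j=\frac{x_j^\top\operatorname{adj}(\Gamma_{\{j\}})\Gamma^{-1}x_j}{\det\Gamma},\qquad
Q_{jl}^2=\frac{x_j^\top\operatorname{adj}(\Gamma_{\{j,l\}})x_l\;x_l^\top\Gamma^{-1}x_j}{\det\Gamma}.\tag{7}$$
The first identity is Sylvester's determinant identity. The others follow from $\operatorname{adj}(A+xx^\top)x=\operatorname{adj}(A)x$.

*Removing the denominator.* For $U\in\mathbb R^{n\times2}$ and $\Theta=UU^\top$,
$$\frac1{\det\Gamma}=\int e^{-\operatorname{tr}(\Gamma\Theta)/2}\frac{dU}{(2\pi)^n},\qquad
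\frac{\Gamma^{-1}}{\det\Gamma}=\int\frac\Theta2\,e^{-\operatorname{tr}(\Gamma\Theta)/2}\frac{dU}{(2\pi)^n}.$$
Insert these in (7). After normalization, the columns of $U$ are independent $\mathcal N(0,\Gamma^{-1})$ vectors. By Cauchy–Schwarz and $x_j^\top\Gamma^{-1}x_j\le1$, the three absolute integrals are at most $1$, $\|\Gamma^{-1}\|$ and $1$. Fubini's theorem therefore lets us average over $X$ first.

Let $n\ge2$. By rotation invariance of the rows, we may take $\Theta=\operatorname{diag}(a,b,0,\dots,0)$. The unordered eigenvalues of a standard $2\times2$ Wishart matrix with $n$ degrees of freedom have density [19, Section 3.2]
$$\frac{|a-b|(ab)^{(n-3)/2}e^{-(a+b)/2}}{8(n-2)!}.$$
The image of $(2\pi)^{-n}dU$ is this density without the exponential factor. Moreover,
$$\mathbb E\big[e^{-\operatorname{tr}(\Gamma\Theta)/2}f(X)\big]=\frac{e^{-\gamma(a+b)/2}}{\prod_j\sqrt{(1+a\lambda_j)(1+b\lambda_j)}}\;\tilde{\mathbb E}f(X).$$
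Under $\tilde{\mathbb E}$ the entries of $X$ are independent centered Gaussians, and row $j$ has variances $\ell_j(a),\ell_j(b),\lambda_j,\dots,\lambda_j$.

The expectations in (7) are thus the integrals against $d\omega/(n-2)!$ of
$$\tilde{\mathbb E}\det\Gamma_J,\qquad a\ell_j(a)\,\tilde{\mathbb E}\operatorname{adj}(\Gamma_{\{j\}})_{11},\qquad a\ell_j(a)\ell_l(a)\,\tilde{\mathbb E}\operatorname{adj}(\Gamma_{\{j,l\}})_{11}.$$
In the last two expressions we averaged over the omitted rows. The contributions of the entries $a$ and $b$ of $\Theta$ have equal integrals, which cancels the factor $1/2$.

*The remaining determinants.* Let $W$ have $k$ columns and independent centered entries with variances $v_{ji}$. By Cauchy–Binet,
$$\det(\gamma I+W^\top W)=\sum_{|I_1|=|I_2|}\gamma^{k-|I_2|}\det(W_{I_1,I_2})^2.$$
Each squared minor has expectation equal to the permanent of its matrix of variances. Hence $\mathbb E\det(\gamma I+W^\top W)$ is the coefficient of $s_1\cdots s_k$ in $e^{\gamma\sum_is_i}\prod_j(1+\sum_is_iv_{ji})$.

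Merging the variables of the $n-2$ columns with variances $\lambda_j$ gives
$$\tilde{\mathbb E}\det\Gamma_J=(n-2)!\,D_J,\qquad\tilde{\mathbb E}\operatorname{adj}(\Gamma_J)_{11}=(n-2)!\,D_J'.$$
This yields (2). For $n=1$, we have $\Theta=a$, the image measure is $da/2$, the adjugate equals $1$, and the factor $1/2$ remains. ∎

### B.2 Proof of Theorem 4.1

Task $t$ is independent of $w_{t-1}$. By (1) and Lemma A.1, $\mathbb Ew_t=w_t^*+R_t(\mathbb Ew_{t-1}-w_t^*)$, whose solution is $\mu_t$. For $e_t=w_t-\mu_t$ we obtain
$$e_t=Q_te_{t-1}+\xi_t,\qquad\xi_t=(Q_t-R_t)\delta_t+X_t\Gamma_t^{-1}z_t.\tag{8}$$
The vector $e_{t-1}$ is centered and independent of $(Q_t,\xi_t)$. The noise $z_t$ is centered and independent of $X_t$. The cross terms therefore vanish, and
$$\operatorname{Cov}(w_t)=\mathcal T_t(\operatorname{Cov}(w_{t-1}))+\mathcal T_t(\delta_t\delta_t^\top)-R_t\delta_t\delta_t^\top R_t+\sigma_t^2N_t.$$
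Iteration gives $\operatorname{Cov}(w_t)=C_t$. Both formulas follow from $\mathbb E\mathcal L_i(w_t)=\mathcal L_i(\mu_t)+\operatorname{tr}\Sigma_iC_t$. ∎

### B.3 Proof of Lemma A.2

We may assume $\lambda_j>0$. The matrix $\Gamma_{\{j\}}$ is almost surely invertible, and Sherman–Morrison gives
$$Q_{jj}=(1+\lambda_j\alpha)^{-1},\qquad\alpha=\zeta_j^\top\Gamma_{\{j\}}^{-1}\zeta_j.$$

Let $v$ be the normalized projection of $\zeta_j$ onto the orthogonal complement of $\{\zeta_l:l\le k,\ l\ne j\}$. Cauchy–Schwarz gives $1/\alpha\le v^\top\Gamma_{\{j\}}v/(v^\top\zeta_j)^2$. The denominator is chi-square with at least $n-k$ degrees of freedom. Averaging first over the remaining rows gives
$$\mathbb E[1/\alpha]\le\frac{\gamma+\sum_{l>k}\lambda_l}{n-k-2}.$$
Jensen's inequality applied to $1-Q_{jj}=\lambda_j/(\lambda_j+1/\alpha)$ proves the first claim. The choice $k=\lfloor(1-\varepsilon)n\rfloor$ gives $\Pi_{jj}\lesssim1-q_j$.

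Next let $m=\lfloor(1+\varepsilon)n\rfloor$. For $\alpha_0\ge0$ and weights $\alpha_1\ge\alpha_2\ge\dots\ge0$, padded with zeros, we claim that
$$\Big\|\lambda_{\min}\Big(\alpha_0I+\sum_{l\ge1}\alpha_l\zeta_l\zeta_l^\top\Big)^{-1}\Big\|_{L^{16}}\lesssim\Big(\alpha_0+\sum_{l\ge m}\alpha_l\Big)^{-1}.\tag{9}$$
Group the indices into consecutive blocks of size $m$, and let $W_i$ be the sum of $\zeta_l\zeta_l^\top$ over block $i$. The least eigenvalue in (9) is at least
$$\alpha_0+\sum_{i\ge1}m\alpha_{im}\lambda_{\min}(W_i/m),$$
and $\sum_im\alpha_{im}\ge\sum_{l\ge m}\alpha_l$. Convexity of $x^{-16}$ and fact (a) prove (9).

After deleting $\lambda_j$, the $l$-th remaining eigenvalue is at least $\lambda_{l+1}$. So (9) and Assumption 3.2 give $\mathbb E\alpha=\mathbb E\operatorname{tr}\Gamma_{\{j\}}^{-1}\lesssim n/\tau$. By Jensen's inequality, $q_j\ge(1+\lambda_j\mathbb E\alpha)^{-1}\gtrsim S_{jj}^2$. ∎

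### B.4 Proof of Lemma A.3

Put $\bar\gamma=\gamma/\tau\le1$, and let
$$m_1=\lambda_{\min}(S^2+YY^\top),\qquad m_2=\lambda_{\min}(\bar\gamma I+Y^\top Y).$$
Let $(x,y)$ be a unit vector whose image under $L$ has norm $\varrho$. Pairing this image with $(x,-y)$ gives $\|Sx\|^2+\bar\gamma\|y\|^2\le\varrho$. The two block equations then give $\|Y^\top x\|^2+\|Yy\|^2\le2\varrho^2+2\varrho$. Thus $\min(m_1,m_2)\le3\varrho+2\varrho^2$, and
$$M\le1+5/m_1+5/m_2.$$

Let $\mathcal H=\{j:\lambda_j>2\tau/(\varepsilon n)\}$. The definition of $\tau$ gives $|\mathcal H|\le(1-\varepsilon/2)n$. On $\mathcal H$ we have $\Pi_{jj}\ge1/2$. Outside $\mathcal H$ we have $S_{jj}^2\ge\varepsilon/3$, and hence $\Pi_{jj}/n\ge\varepsilon\lambda_j/(3\tau)$.

Apply (9) with $\alpha_0=\bar\gamma$ and $\alpha_j=\Pi_{jj}/n$. Indices $j\ge m$ lie outside $\mathcal H$, so $\alpha_0+\sum_{j\ge m}\alpha_j\ge\varepsilon/(3K)$. Therefore $\|1/m_2\|_{L^{16}}\lesssim1$.

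For any $x\in\mathbb R^p$, we have $\|x_{\mathcal H^c}\|\lesssim\|Sx\|$. This bounds $1/m_1$ if $\mathcal H$ is empty. Otherwise, let $Z_{\mathcal H}$ consist of the rows of $Z$ in $\mathcal H$. Then
$$\frac{s_{\min}(Z_{\mathcal H})}{\sqrt{2n}}\|x_{\mathcal H}\|\le\|Y^\top x\|+\|Y\|\,\|x_{\mathcal H^c}\|,$$
so $1/m_1\lesssim1+n(1+\|Y\|^2)/s_{\min}(Z_{\mathcal H})^2$.

Since $\operatorname{tr}\Pi\le2n$, fact (b) bounds every fixed moment of $\|Y\|$. Add independent rows to $Z_{\mathcal H}$ until there are $\lfloor(1-\varepsilon/2)n\rfloor$ of them. This can only decrease $s_{\min}$, and fact (a) then applies. Hölder's inequality gives $\|1/m_1\|_{L^{16}}\lesssim1$, which proves the bound on $M$.

Finally, the first block row of $LL^{-1}=I$ reads
$$\hat Q=I+\Pi\hat Q-Y\hat U^\top,\qquad\hat U=\Pi\hat U-Y\hat W.$$
Hence $\chi(B)\le3M(\|B\Pi^{1/2}\|_F+\|BY\|_F)$. Hölder's inequality and fact (b) finish the proof. ∎

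### B.5 Proof of Lemma A.4

Write $z=\sigma z^0$ with $z^0$ standard Gaussian, and take gradients with respect to $(Z,z^0)$. The functions below are smooth along almost every coordinate line, because every $\Gamma_{\{j\}}$ is almost surely invertible. Together with the moment bounds below, this justifies the use of fact (c) even when $\gamma=0$.

Let $(\psi,\phi)=L^{-1}(S\delta,z/\sqrt\tau)$. By (4), $\xi=S(\psi-\mathbb E\psi)$. Differentiation gives
$$d\psi=-\hat Q\,dY\phi-\hat U\,dY^\top\psi+\hat U\,dz/\sqrt\tau,\qquad dY=\Pi^{1/2}dZ/\sqrt n.$$
For any vector $v$, the linear form $v^\top d\psi$ therefore has norm at most $\Lambda\chi(v^\top)$, where
$$\Lambda=\frac{\|\phi\|+\|\Pi^{1/2}\psi\|}{\sqrt n}+\frac\sigma{\sqrt\tau}\le\frac{\chi(\delta^\top S)}{\sqrt n}+\frac{2M\|z\|}{\sqrt{n\tau}}+\frac\sigma{\sqrt\tau}.$$
By Lemma A.2,
$$\|\Pi^{1/2}S\delta\|^2/n=\delta^\top\Sigma S^4\delta/\tau\lesssim\delta^\top R\Sigma R\delta/\tau.$$
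Lemma A.3 now gives $\|\Lambda\|_{L^8}\lesssim\sqrt\vartheta$.

For deterministic $v$, fact (c) and Hölder's inequality give $\|v^\top\xi\|_{L^4}\lesssim\sqrt\vartheta\,\|\Pi^{1/2}Sv\|$. Summing the squares over the rows of $B$, using Minkowski's inequality in $L^2$, proves (5).

The differential of $\xi^\top H\xi$ is $2(SH\xi)^\top d\psi$, so its gradient has norm at most $4M\Lambda\|SH\xi\|$. Fact (c), Hölder's inequality and (5) bound the first term of (6).

For the second term, put $B=SHS$ and $\hat C=SCS$. Then $\operatorname{tr}(HQCQ)=\operatorname{tr}(B\hat Q\hat C\hat Q)$ has differential $2\operatorname{tr}(\hat C\hat QB\,d\hat Q)$, where
$$d\hat Q=-\hat Q\,dY\hat U^\top-\hat U\,dY^\top\hat Q.$$
Its gradient has norm at most $2n^{-1/2}M^2\|C\|\chi(B)$. Fact (c) and Lemma A.3 complete the proof. ∎

### B.6 Proof of Theorem 4.2

Fix $t$, and write $\theta=\theta_t$ and $P_k=I-R_k$. Since $R_k\delta_k=\mu_k-w_k^*$, Lemma A.4 applies to each $\xi_k$ in (8), for $k\le t$, with $\vartheta\le\theta$. In particular, $w_t$ has finite fourth moments.

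*Step 1: the covariance stays bounded.* By (5) and Lemma A.2, there is $c_1=c_1(\varepsilon,K)$ such that
$$\operatorname{Cov}(\xi_k)\preceq c_1\theta P_k.\tag{10}$$
If $C_{k-1}\preceq c_1\theta I$, then (8) and $Q_k^2\preceq Q_k$ give $C_k\preceq c_1\theta(R_k+P_k)=c_1\theta I$. As $C_0=0$, we have $\|C_k\|\le c_1\theta$ for all $k\le t$.

*Step 2: reveal the tasks in reverse order.* Define
$$H_t=A,\quad g_t=A\mu_t+v,\qquad H_{k-1}=Q_kH_kQ_k,\quad g_{k-1}=Q_k(g_k+H_k\xi_k).$$
The pair $(g_k,H_k)$ depends only on tasks $k+1,\dots,t$. Let $\mathbb E_k$ denote conditional expectation given those tasks. Repeated substitution of (8) yields
$$f(w_t)=f(\mu_t)+\sum_{l=k+1}^t\big(2g_l^\top\xi_l+\xi_l^\top H_l\xi_l\big)+2g_k^\top e_k+e_k^\top H_ke_k.$$
The vector $e_k$ is centered and independent of the later tasks. The martingale increments are therefore
$$\mathbb E_{k-1}f(w_t)-\mathbb E_kf(w_t)=2g_k^\top\xi_k+\xi_k^\top H_k\xi_k+\operatorname{tr}(H_kQ_kC_{k-1}Q_k)-\operatorname{tr}(H_kC_k).$$
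Apply Lemma A.4 conditionally on the later tasks, and use Step 1. Orthogonality of the increments gives
$$\operatorname{Var}f(w_t)\lesssim\theta\sum_{k=1}^t\mathbb Ed_k,\qquad d_k=\|\Pi_k^{1/2}S_kg_k\|^2+\theta\|S_kH_kS_k\Pi_k^{1/2}\|_F^2.\tag{11}$$

*Step 3: the sum telescopes.* The contraction $S_k$ commutes with $\Pi_k$, so Lemma A.2 gives
$$d_k\lesssim g_k^\top P_kg_k+\theta\operatorname{tr}(H_kP_kH_k).$$
Let $\Omega_k=I-Q_k^2$. Then $0\preceq\Omega_k\preceq I$ and $\mathbb E\Omega_k\succeq P_k$. For the matrices $H_k$, this gives
$$\mathbb E_k\|H_{k-1}\|_F^2\le\mathbb E_k\|Q_kH_k\|_F^2\le\|H_k\|_F^2-\operatorname{tr}(H_kP_kH_k).\tag{12}$$
For the vectors $g_k$, use $\mathbb E\xi_k=0$, the inequality $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$, and (10):
$$\begin{aligned}
\mathbb E_k\|g_{k-1}\|^2&=\|g_k\|^2+\mathbb E_k\|H_k\xi_k\|^2-\mathbb E_k\|\Omega_k^{1/2}(g_k+H_k\xi_k)\|^2\\
&\le\|g_k\|^2-\tfrac12g_k^\top P_kg_k+2c_1\theta\operatorname{tr}(H_kP_kH_k).
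\end{aligned}\tag{13}$$
Take expectations and sum over $k<t$, first in (12) and then in (13). We obtain
$$\sum_{k<t}\mathbb Ed_k\lesssim\mathbb E\|g_{t-1}\|^2+\theta\,\mathbb E\|H_{t-1}\|_F^2.\tag{14}$$

*Step 4: the last task.* Let $\Delta=\|S_tg_t\|^2+\theta\|S_tAS_t\|_F^2$. Clearly $d_t\le\Delta$. By (4), with $M$ taken for task $t$,
$$\|H_{t-1}\|_F\le M^2\|S_tAS_t\|_F,\qquad\|g_{t-1}\|\le M\big(\|S_tg_t\|+\|S_tA\xi_t\|\big).$$
Lemma A.3 and (5) show that the right side of (14) is $\lesssim\Delta$. Substituting in (11) proves (3).

For $F_T$ and $G_T$, take $A=\Sigma_i$ and $v=-\Sigma_iw_i^*$ in (3), and use convexity of the variance. ∎

### B.7 Proof of Corollary 4.3

The hypotheses give $\theta_t\le K\eta/\tau_t$ and $\|S_t\Sigma_iS_t\|\le K\tau_t/n$. Hence, for $i\le t$,
$$\|S_t\Sigma_i(\mu_t-w_i^*)\|^2\le K\tau_t\eta/n.$$
The $j$-th eigenvalue of $S_t\Sigma_iS_t$ is also at most $\lambda_{i,j}$. Splitting the eigenvalues at $j=n$ gives
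$$\|S_t\Sigma_iS_t\|_F^2\le\frac{K\tau_t}n(K\tau_t+\tau_i)\le\frac{2K^2\tau_t^2}n.$$
Thus $V_{i,t}\lesssim\eta^2/n$, which proves the upper bound.

In the example, $\eta=1$ and $G_T=\|Q_Tw_{T-1}\|^2+z_T^\top\Gamma_T^{-1}z_T$. The difference $F_T-G_T$ does not depend on $z_T$. Conditioning on everything except $z_T$ shows that both variances are at least $2\,\mathbb E\operatorname{tr}\Gamma_T^{-2}$. By Jensen's inequality this is at least $2n/p^2=1/(2n)$. ∎

### B.8 Proofs of Propositions 4.4 and 4.5

By (1), $w_T$ equals $\sum_kQ_T\cdots Q_{k+1}(I-Q_k)w_k^*$ plus a noise term. That term is centered given the features and does not depend on the ground truths. For $k<l$, independence of the tasks shows that the cross term between $w_k^*$ and $w_l^*$ in $\mathbb E[w_T^\top\Sigma w_T]$ is
$$2w_k^{*\top}(I-R)R^{l-k-1}\big(R\,\mathcal T^{T-l}(\Sigma)-\mathcal T^{T-l+1}(\Sigma)\big)w_l^*.$$
These matrices are diagonal in the eigenbasis, as are those for $k=l$. So $\mathbb E[G_T]$ contains no products of coordinates in different eigendirections.

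Write $a_k=u^\top w_k^*$, $q=q_1$, $\beta=(\beta_{jl})$ and $\lambda=(\lambda_j)$. Put $h_m=q(\beta^m\lambda)_1-(\beta^{m+1}\lambda)_1$. Including the term $-\frac2T\sum_iw_i^{*\top}\Sigma\mu_T$, the coefficient of $a_ka_l$ in $\mathbb E[G_T]$ is
$$c_{k,l}=2(1-q)\Big(q^{l-k-1}h_{T-l}-\frac{\lambda_1}T\big(q^{T-k}+q^{T-l}\big)\Big).$$
The rows of $\beta$ sum to $q_j$, so $h_0=h$. The difference in Proposition 4.4 equals $2c_{T-1,T}$, as claimed.

For Proposition 4.5, fix $a_3,\dots,a_{T-2}\in\{\pm1\}$ with sum zero. Set $a_{T-1}=-a_1=x$ and $a_T=-a_2=y$. Each choice of $x,y\in\{\pm1\}$ is an admissible order. The coefficient of $xy$ in $\mathbb E[G_T]$ is
$$c_{T-1,T}+c_{1,2}-c_{1,T}-c_{2,T-1}.$$
The matrix $\beta$ is nonnegative with row sums $q_j<1$, so $h_m\to0$. The displayed coefficient therefore tends to $2(1-q)h$. The maximum and minimum of a function on $\{\pm1\}^2$ differ by at least twice its $xy$ coefficient, which proves the proposition. ∎
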